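\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\title{A Short Proof of Dynamic Regret Bounds for\\ Model-Based Reinforcement Learning\\ under Time-Varying Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller that learns a drifting system has to forget old data. Iten et al.\ bounded the dynamic regret of optimistic model-based reinforcement learning with a Gaussian process model whose data buffer is either reset or kept in a sliding window. We give a short, self-contained proof of their theorem. Their analysis carries a drift term through the confidence bound, the performance difference bound and the optimism argument. We instead count the episodes in which the model is miscalibrated and charge each of them the maximal regret. Drift then plays no role in the rest of the proof. The argument covers both buffers at once and removes an information-gain factor from the drift term. We also show that a scale factor in the printed exploration weight needs a correction when the noise is small.
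\end{abstract}

\section{INTRODUCTION}
\subsection{Motivation and Setting}
Model-based reinforcement learning (MBRL) plans with a model fitted to past transitions. When the system changes, those transitions become misleading. Iten et al.~\cite{iten} therefore fit the model to at most $p$ recent episodes, using resets (R-OMBRL) or a sliding window (SW-OMBRL). Their main result \cite[Thm.~1]{iten} bounds the dynamic regret after $N$ episodes by
\begin{equation}\label{eq:source}
R_N=\tO\Big(N\sqrt{\gamma_p^3/p}+\gamma_p\,p^{3/2}P_N\Big),
\end{equation}
where $\gamma_p$ is the maximum information gain and $P_N$ is the variation budget.

Their proof, which is the only one we know, starts from the confidence bounds under drift of \cite{zhou}. These rest on an operator-norm estimate and on a self-normalized inequality that is treated separately for each buffer. The resulting bias is then passed three times through a value-function argument based on \cite{kakade}, and the variances are summed using four lemmas of \cite{curi}. We ask: \emph{does the drift have to be tracked at all?}

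It does not. If the dynamics move by at most order $p^{-1/2}$ across the buffer, the error this causes fits inside the usual confidence width. They can move by more in only $\mathcal O(p^{3/2}P_N)$ episodes, and each episode has bounded regret. This count is the entire drift term. The paper makes the following contributions.
\begin{itemize}
\item \textbf{Proof:} We derive \eqref{eq:source} from three short lemmas, all proved here. Beyond linear algebra and Gaussian conditioning, we use only the inequalities of Markov, Pinsker and Azuma--Hoeffding.
\item \textbf{Bound:} The drift term improves to $p^{3/2}P_N$, and the variation may be measured in the supremum norm.
\item \textbf{Exploration weight:} The weight printed in \cite{iten} is covered unchanged when the noise level satisfies $\sigma\ge1$. For $\sigma<1$ we replace one factor $\sigma$ in it by $1$. An example shows that \eqref{eq:source} can fail without this correction.
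\end{itemize}

\section{RELATED WORK}
\subsection{Model-Based Reinforcement Learning}
Optimistic control of kernelized systems is analyzed in \cite{kakade,curi}. The planning objective studied here is due to Sukhija et al.~\cite{sombrl}, as is the idea of analyzing the uncertainty bonus as a reward. Our Lemma~\ref{lem:diff} is a total-variation form of the simulation lemma~\cite{kearns}, and Lemma~\ref{lem:sum} is the potential argument of \cite{srinivas}. To control the noise we use the method of mixtures \cite{abbasi,chowdhury}, written as a Gaussian likelihood ratio in the spirit of \cite{neiswanger,flynn}. None of these tools is new.

\subsection{Learning under Non-Stationarity}
Zhou and Shroff~\cite{zhou} treat resets and windows for Gaussian process (GP) bandits, building on the drift estimate of Zhao and Zhang~\cite{zhao}. We keep their division of time into blocks, but do not need that estimate.

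The closest idea to ours is that of Wei and Luo~\cite{wei}, whose meta-algorithm requires guarantees from its base learner only on nearly stationary intervals. We draw the same distinction inside the analysis of a fixed algorithm. Writing off the rounds that follow a change is familiar from switching bandits~\cite{garivier}, and counting failed confidence intervals in expectation is familiar from \cite{auer}. Our bound on the effect of a small drift is the misspecification estimate of \cite{zanette} and \cite[Lemma~2]{bogunovic}. What we add is the observation that these ideas together reduce the drift analysis of \cite{iten} to a single count.

\section{PROBLEM FORMULATION}\label{sec:problem}
\subsection{Control Objective}
States lie in $\R^d$, inputs lie in $\mathcal U$, and $\Z=\R^d\times\mathcal U$. A policy $\pi\in\Pi$ and dynamics $f$ generate a trajectory by
\[
x_0\sim\rho,\quad z_t=(x_t,\pi(x_t)),\quad x_{t+1}=f(z_t)+w_t,
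\]
for $0\le t<T$, with independent noise $w_t\sim\mathcal N(0,\sigma^2I)$. We write $\E^{\pi,f}$ for the expectation over this trajectory. Given a reward $r:\Z\to[0,R_{\max}]$, set
\[
G=\sum_{t=0}^{T-1}r(z_t),\quad J(\pi,f)=\E^{\pi,f}G,\quad \bar G=R_{\max}T.
\]
As in \cite{iten}, maximizing policies are taken to exist. All maps are assumed measurable.

\subsection{Time-Varying Dynamics and Performance Metric}
In episode $n$ the learner runs $\pi_n$ on unknown dynamics $f_n$ and visits the points $z_{n,t}$. Let $\pi_n^*$ maximize $J(\cdot,f_n)$ over $\Pi$. The dynamic regret is
\[
R_N=\sum_{n=1}^N\big[J(\pi_n^*,f_n)-J(\pi_n,f_n)\big].
\]

\subsection{Non-Stationarity Model}
Let $k$ be a bounded nonzero kernel with reproducing kernel Hilbert space $\Hk$. We assume $\|f_{n,j}\|_{\Hk}\le B$ for all episodes $n$ and coordinates $j$, where $B>0$, and
\[
\sum_{n=1}^{N-1}\sum_{j=1}^d\|f_{n+1,j}-f_{n,j}\|_{\Hk}\le P_N .
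\]
Put $\kappa=\sigma^{-1}\sup_z\sqrt{k(z,z)}$ and $\|f\|_\infty=\sup_z\|f(z)\|_2$. The proof needs only the weaker budget
\[
V_N=\sigma^{-1}\sum_{n=1}^{N-1}\|f_{n+1}-f_n\|_\infty\le\kappa P_N ,
\]
where the inequality follows from the reproducing property.

\section{GAUSSIAN PROCESS DYNAMICS MODELS}
\subsection{Forgetting Mechanisms}
Fix $1\le p\le N$. Before episode $n$, the buffer holds all $T$ transitions\footnote{The trajectory is indexed by $t<T-1$ at one place in \cite{iten}. The information gain and the proof there use all $T$ transitions, and so do we.} of each of the last $h_n$ episodes, where
\[
h_n=\begin{cases}(n-1)\bmod p&\text{for resets},\\ \min\{n-1,p\}&\text{for the sliding window}.\end{cases}
\]
Cut $\{1,\dots,N\}$ into $Q=\lceil N/p\rceil$ consecutive \emph{blocks} of length $p$, the last possibly shorter. We use only two facts about the buffer: $h_n\le p$, and it contains every earlier episode of the current block.

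\subsection{GP Model and Information Gain}
Let $z_1,\dots,z_L$ be the stored inputs in chronological order. Let $K$ be their kernel matrix, $\mathbf k(z)=(k(z_i,z))_i$, and $Y^j$ the vector of $j$-th coordinates of the next states. The model is
\begin{align*}
\mu_{n,j}(z)&=\mathbf k(z)^\top(K+\sigma^2I)^{-1}Y^j,\\
s_n^2(z)&=k(z,z)-\mathbf k(z)^\top(K+\sigma^2I)^{-1}\mathbf k(z).
\end{align*}
All coordinates share $s_n$, so the vector of posterior standard deviations has norm $\sqrt d\,s_n$. The information gain $\gamma_h$ is the supremum of $\frac12\log\det(I+\sigma^{-2}K)$ over all lists of at most $hT$ points, with repetitions allowed.

\subsection{Calibration Under Drift}
Fix $\delta\in(0,1)$ and deterministic numbers $\beta_n$ with
\begin{equation}\label{eq:beta}
B+\sqrt{2\big(\gamma_{h_n}+\log(1/\delta)\big)}\le\beta_n\le\bar\beta .
\end{equation}
We call episode $n$ \emph{calibrated} if
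\begin{equation}\label{eq:cal}
\|f_n(z)-\mu_n(z)\|_2\le2\beta_n\sqrt d\,s_n(z)\quad\text{for all }z\in\Z.
\end{equation}
This condition has no drift term. It may fail, but only in a limited number of episodes.

\begin{lemma}[Counting miscalibrated episodes]\label{lem:count}
With probability at least $1-\delta/2$, the number of episodes $n\le N$ that are not calibrated is at most
\[
N_0=\frac{\sqrt T}{B}\,p^{3/2}V_N+2Q\Big(1+\frac{2}{T\kappa^2}\Big).
\]
\end{lemma}

\section{OPTIMISTIC MODEL-BASED RL UNDER NON-STATIONARY DYNAMICS}
\subsection{Performance Difference Bound}
We compare two dynamics on an arbitrary bounded function of the trajectory, so that reward and bonus can be handled together.

\begin{lemma}[Performance difference]\label{lem:diff}
Let $F(z_0,\dots,z_{T-1})$ take values in $[0,c]$. For every policy $\pi$ and all dynamics $f,g$,
\[
\big|\E^{\pi,f}F-\E^{\pi,g}F\big|\le\frac{c}{2\sigma}\,\E^{\pi,g}\sum_{t=0}^{T-1}\|f(z_t)-g(z_t)\|_2 .
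\]
\end{lemma}

\subsection{Algorithms}
The normalized uncertainty along a trajectory is
\[
S_n=\frac{\sqrt d}{\sigma}\sum_{t=0}^{T-1}s_n(z_t)\in[0,\bar S],\qquad \bar S=T\kappa\sqrt d .
\]
R-OMBRL and SW-OMBRL both choose
\begin{equation}\label{eq:alg}
\pi_n\in\arg\max_{\pi\in\Pi}\E^{\pi,\mu_n}F_n,\qquad F_n=G+\bar G\beta_nS_n ,
\end{equation}
with $\mu_n$ and $s_n$ held fixed in the expectation. This is the objective of \cite{iten}, whose exploration weight is $R_{\max}T\beta_n/\sigma$. Let $X_n$ be the value of $S_n$ on the trajectory actually observed in episode $n$.

\begin{lemma}[Accumulated uncertainty]\label{lem:sum}
On every run,
\[
\sum_{n=1}^NX_n\le QT\sqrt{2d(1+\kappa^2)\,p\,\gamma_p}.
\]
\end{lemma}

\section{THEORETICAL ANALYSIS}
\subsection{Main Regret Bound}
The theorem follows by adding the cost of the calibrated episodes to that of the others. Appendix~\ref{app:proofs} contains all of its proof, including the three lemmas.

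\begin{theorem}[Regret bound]\label{thm:main}
Under the assumptions of Section~\ref{sec:problem}, run \eqref{eq:alg} with either buffer and with any $\beta_n$ satisfying \eqref{eq:beta}. Then, with probability at least $1-\delta$,
\[
R_N\le C\left(\bar\beta^2N\sqrt{\frac{\gamma_p+\log(2/\delta)}{p}}+p^{3/2}V_N\right),
\]
where $C$ depends only on $R_{\max},T,d,B,\kappa$, and is polynomial in $T$. In particular, if $\bar\beta^2=\mathcal O(\gamma_p+\log(N/\delta))$, then
\begin{equation}\label{eq:main}
R_N=\tO\Big(N\sqrt{\gamma_p^3/p}+p^{3/2}P_N\Big).
\end{equation}
\end{theorem}

Here $\tO$ hides problem constants and factors logarithmic in $N/\delta$. Since $\gamma_p\ge\gamma_1>0$, the bound \eqref{eq:main} implies \eqref{eq:source}.

\subsection{Interpretation}
\paragraph*{The exploration weight}
The choice printed in \cite{iten} is
\begin{equation}\label{eq:printed}
\beta_n=B+\sigma\sqrt{2\big(\gamma_{h_n}+d\log(a_n/\delta)\big)},
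\end{equation}
with $a_n=1$ for resets and $a_n=nT$ for the window. For $\sigma\ge1$ it satisfies \eqref{eq:beta}, and \eqref{eq:main} holds for both algorithms as printed. For resets and fixed $\delta$, no factor $\log N$ is hidden.

For $\sigma<1$, we obtain \eqref{eq:main} after replacing the factor $\sigma$ in \eqref{eq:printed} by $1$. This is the same as running the printed algorithm in units where the noise has variance one. It also matches \cite[Lemma~1]{zhou}, where that factor is the noise level divided by the square root of the regularizer, here $\sigma/\sigma$. Some such correction is necessary: Appendix~\ref{app:example} gives a stationary system with small $\sigma$ on which \eqref{eq:source} fails under \eqref{eq:printed}.

\paragraph*{The buffer length}
Taking $p=\lceil\gamma_N^{3/4}N^{1/2}\rceil$, when this is at most $N$, gives
\[
R_N=\tO\big(\gamma_N^{9/8}(1+P_N)N^{3/4}\big).
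\]
The corresponding exponent of $\gamma_N$ in \cite{iten} is $11/8$.

\section{CONCLUSIONS AND FUTURE WORKS}
\subsection{Conclusions}
For R-OMBRL and SW-OMBRL, the cost of drift is bounded by the cost of the episodes in which it breaks calibration. Counting these episodes leaves a stationary argument that is the same for both buffers, and gives a smaller drift term.

\subsection{Future Works}
We do not know whether the order $p^{3/2}P_N$ is tight for these algorithms. It would also be useful to know whether a similar count simplifies the analysis of buffers whose length is chosen from the data.

\onecolumn
\appendices

\section{Proofs}\label{app:proofs}
\subsection{Preliminaries}
Measure states in units of $\sigma$, so that $x,f,k$ become $x/\sigma,f/\sigma,k/\sigma^2$. This preserves RKHS norms, $\gamma_h$, $\kappa$, $V_N$, $G$, $S_n$, condition \eqref{eq:cal} and the chosen policies. We may therefore assume $\sigma=1$.

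For inputs $z_1,\dots,z_L$, define $\Phi:\Hk\to\R^L$ by $\Phi g=(g(z_i))_i$, and put $A=I+\Phi^*\Phi$. Then $K=\Phi\Phi^*$ and $\Phi^*(I+K)^{-1}=A^{-1}\Phi^*$. With $k_z=k(z,\cdot)$, the posterior becomes
\begin{equation}\label{eq:ridge}
\mu_j=A^{-1}\Phi^*Y^j,\qquad s^2(z)=\langle k_z,A^{-1}k_z\rangle .
\end{equation}
Thus $s\le\kappa$, and adding inputs cannot increase $s$.

By Gaussian conditioning, the density $q$ of $\mathcal N(0,I+K)$ factors as $q(v)=\prod_iq_i(v_i)$. Here $q_i$ is the normal density with mean $m_i$ and variance $1+\tilde s_i^2$, where $m_i$ and $\tilde s_i^2$ are the posterior mean and variance at $z_i$ given $(z_l,v_l)_{l<i}$. Setting $v=0$ gives
\begin{equation}\label{eq:det}
\det(I+K)=\prod_i(1+\tilde s_i^2).
\end{equation}

Besides Markov's inequality, we use two textbook facts.
\begin{itemize}
\item \emph{Pinsker:} the total variation distance between $\mathcal N(a,I)$ and $\mathcal N(b,I)$ is at most $\sqrt{\mathrm{KL}/2}=\|a-b\|_2/2$.
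\item \emph{Azuma--Hoeffding:} if $X_n\in[0,c]$ is adapted to a filtration $(\mathcal F_n)$, then with probability at least $1-\eta$ we have $\sum_{n\le N}\E[X_n\mid\mathcal F_{n-1}]\le\sum_{n\le N}X_n+c\sqrt{(N/2)\log(1/\eta)}$.
\end{itemize}

\subsection{Proofs}
\begin{proof}[Proof of Lemma~\ref{lem:count}]
Fix $n$, and put $h=h_n$ and $\ell=\gamma_h+\log(1/\delta)$. Write the stored next states as $Y^j=\Phi f_{n,j}+D^j+W^j$, where $D^j$ and $W^j$ are the columns of two $L\times d$ matrices. The rows of $W$ are the noise vectors. If $z_i$ comes from episode $m$, then row $i$ of $D$ is $f_m(z_i)-f_n(z_i)$. By \eqref{eq:ridge},
\[
\mu_{n,j}-f_{n,j}=A^{-1}\big(-f_{n,j}+\Phi^*D^j+\Phi^*W^j\big).
\]
Let $M=\Phi A^{-1}\Phi^*=I-(I+K)^{-1}$, so that $0\preceq M\preceq I$. Pair the last display with $k_z$ and apply Cauchy--Schwarz in the inner product $\langle\cdot,A^{-1}\cdot\rangle$. This gives $|\mu_{n,j}(z)-f_{n,j}(z)|\le s_n(z)(B+\|D^j\|_2+\|M^{1/2}W^j\|_2)$, and hence
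\[
\|\mu_n(z)-f_n(z)\|_2\le s_n(z)\big(\sqrt d\,B+\|D\|_F+\|M^{1/2}W\|_F\big).
\]
By \eqref{eq:beta}, episode $n$ is therefore calibrated unless
\[
\text{(a)}\ \ \|D\|_F>B\qquad\text{or}\qquad\text{(b)}\ \ \|M^{1/2}W\|_F^2>8d\ell .
\]

\emph{Counting (a).} The matrix $D$ has at most $pT$ rows, each of norm at most $\Delta_n=\sum_{m=n-h}^{n-1}\|f_{m+1}-f_m\|_\infty$. So (a) forces $\Delta_n>B/\sqrt{pT}$. Each increment enters at most $p$ of the sums $\Delta_n$, so $\sum_n\Delta_n\le pV_N$. Thus (a) occurs at most $\sqrt T\,p^{3/2}V_N/B$ times.

\emph{Counting (b).} Let $\varphi$ be the standard normal density on $\R^L$, and consider the likelihood ratio
\[
\Lambda=\prod_{j=1}^d\frac{q(W^j)}{\varphi(W^j)}=\det(I+K)^{-d/2}\exp\Big(\tfrac12\|M^{1/2}W\|_F^2\Big).
\]
The factorization of $q$ writes $\Lambda$ as a product over the rows $w_1,\dots,w_L$ of $W$. The $i$-th factor is the ratio at $w_i$ of two probability densities on $\R^d$. The numerator density is determined by $z_1,\dots,z_i$ and $w_1,\dots,w_{i-1}$. The denominator is the conditional density of $w_i$ given these variables. Each factor thus has conditional mean one, and $\E\Lambda=1$.

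Under (b) we have $\Lambda>e^{4d\ell-d\gamma_h}\ge e^{3\gamma_h}/\delta$, so (b) has probability at most $\delta e^{-3\gamma_h}$. Repeating a single point $hT$ times shows that $e^{2\gamma_h}\ge1+hT\kappa^2$. Moreover, $h_n\ge i$ for the $(i+1)$-st episode of a block. The expected number of episodes with (b) is therefore at most
\[
\delta Q\sum_{i\ge0}(1+iT\kappa^2)^{-3/2}\le\delta Q\Big(1+\frac2{T\kappa^2}\Big).
\]
Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:diff}]
Let $e_t$ be the expectation of $F$ when the first $t$ transitions follow $g$ and the others follow $f$. Then $e_0=\E^{\pi,f}F$ and $e_T=\E^{\pi,g}F$. The experiments defining $e_t$ and $e_{t+1}$ both generate $z_0,\dots,z_t$ under $g$, and both continue from $x_{t+1}$ under $f$. Given $z_0,\dots,z_t$, they integrate the same $[0,c]$-valued function of $x_{t+1}$, against $\mathcal N(f(z_t),I)$ and $\mathcal N(g(z_t),I)$ respectively. Pinsker's inequality gives $|e_t-e_{t+1}|\le\frac c2\E^{\pi,g}\|f(z_t)-g(z_t)\|_2$. Sum over $t$.
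\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Fix a block and a time step $t$. For $n$ in the block, let $\tilde s_n$ be the posterior standard deviation at $z_{n,t}$ given only the points $z_{m,t}$ from earlier episodes $m$ of the block. These points are in the buffer, so $s_n(z_{n,t})\le\tilde s_n$. Since $v\le(1+\kappa^2)\log(1+v)$ on $[0,\kappa^2]$, identity \eqref{eq:det} gives $\sum_n\tilde s_n^2\le2(1+\kappa^2)\gamma_p$. By Cauchy--Schwarz, $\sum_n\tilde s_n\le\sqrt{2(1+\kappa^2)p\gamma_p}$. Sum over the $Q$ blocks and the $T$ time steps, and multiply by $\sqrt d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let episode $n$ be calibrated. Lemma~\ref{lem:diff} is valid with $f$ and $g$ in either order, so \eqref{eq:cal} gives, for every $\pi$ and every $[0,c]$-valued $F$,
\begin{equation}\label{eq:transfer}
\big|\E^{\pi,f_n}F-\E^{\pi,\mu_n}F\big|\le c\,\beta_n\min\big\{\E^{\pi,\mu_n}S_n,\ \E^{\pi,f_n}S_n\big\}.
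\end{equation}
Apply \eqref{eq:transfer} to $G$, then use \eqref{eq:alg}, and then apply \eqref{eq:transfer} to $F_n\in[0,\bar G(1+\beta_n\bar S)]$:
\[
J(\pi_n^*,f_n)\le\E^{\pi_n^*,\mu_n}F_n\le\E^{\pi_n,\mu_n}F_n\le J(\pi_n,f_n)+\bar G\beta_n(2+\beta_n\bar S)\,\E^{\pi_n,f_n}S_n .
\]
Every other episode has regret at most $\bar G$.

Let $\mathcal F_n$ be the history of the first $n$ episodes. Then $\E^{\pi_n,f_n}S_n=\E[X_n\mid\mathcal F_{n-1}]\ge0$. Lemma~\ref{lem:count}, the Azuma--Hoeffding inequality with $\eta=\delta/2$, and Lemma~\ref{lem:sum} show that, with probability at least $1-\delta$,
\[
\frac{R_N}{\bar G}\le N_0+\bar\beta(2+\bar\beta\bar S)\left(QT\sqrt{2d(1+\kappa^2)p\gamma_p}+\bar S\sqrt{\frac N2\log\frac2\delta}\right).
\]
The stated bound follows from $Q\le2N/p$, $\sqrt N\le N/\sqrt p$ and $\bar\beta\ge B$. Finally, $V_N\le\kappa P_N$ gives \eqref{eq:main}.
\end{proof}

\section{The Printed Weight at Small Noise}\label{app:example}
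This appendix is not needed for Theorem~\ref{thm:main}. It shows why \eqref{eq:printed} cannot be kept for every $\sigma$.

\begin{proposition}
There is a system with $P_N=0$ and $\gamma_p=\mathcal O(\log p)$ on which \eqref{eq:alg} with the weight \eqref{eq:printed} behaves as follows as $p\to\infty$.
\begin{enumerate}
\item With either buffer, $N=p$ and $\delta=1/p$, we have $R_N\ge p/4$ with probability greater than $\delta$.
\item With resets, $N=p^2$ and any fixed $\delta$, we have $R_N=\Omega(p^{1.96})$ with probability tending to one.
\end{enumerate}
In these two cases \eqref{eq:source} would give $\tO(p^{1/2})$ and $\tO(p^{3/2})$, respectively.
\end{proposition}

\begin{proof}
Take $d=1$, $T=2$, $x_0=0$, $\sigma=10^{-3}$ and $\mathcal U=\{0,1\}$, and let $\Pi$ consist of the two constant policies. Set
\[
k\big((x,u),(x',u')\big)=\sigma^2uu',\qquad f_n(x,u)=\sigma u,\qquad r(x,u)=\mathbf 1\{x>0\}.
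\]
Then we may take $B=R_{\max}=1$, and $\gamma_h=\frac12\log(1+2h)$. Let $\Psi$ be the standard normal distribution function. Each episode with $u=0$ has regret $\Psi(1)-\frac12>\frac13$.

The objective \eqref{eq:alg} always equals $\frac12$ for $u=0$. If the buffer holds $L$ observations $y_1,\dots,y_L$ made with $u=1$, the objective for $u=1$ equals
\[
\Psi\Big(\frac{\sum_iy_i}{\sigma(1+L)}\Big)+\frac{4\beta_n}{\sqrt{1+L}} .
\]
In both cases of the proposition, $\beta_n\le b=1+3\sigma\sqrt{\log p}$ for large $p$. Choose $L=2\lceil225b^2\rceil\le902+0.0081\log p$.

For each block, draw in advance the noise variables to be used on successive transitions with $u=1$. Call the block \emph{unlucky} if the first $L$ of them are at most $-2\sigma$. Blocks are unlucky independently, each with probability $\Psi(-2)^L\ge e^{-4L}\ge c\,p^{-0.04}$ for a constant $c>0$.

In both cases each block starts with an empty buffer and discards nothing before it ends. Suppose an unlucky block has played $u=1$ in $L/2$ episodes. Then all $y_i\le-\sigma$, so the objective for $u=1$ is at most $\Psi(-\frac12)+4/\sqrt{450}<\frac12$. Hence $u=1$ is not played again in that block. The block has regret at least $(p-L/2)/3\ge p/4$ for large $p$.

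The first claim follows because $c\,p^{-0.04}>1/p$ for large $p$. For the second, Chebyshev's inequality shows that at least $c\,p^{0.96}/2$ of the $p$ blocks are unlucky with probability tending to one.
\end{proof}

\end{document}
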